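\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\TLE}{\operatorname{TLE}}
\newcommand{\WOA}{\mathrm{WOA}}
\newcommand{\RL}{\mathcal M^{\mathrm{RL}}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Comparison Proof of the Targeted-Loss Exposure Frontier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When losers pay, a seller who can force a loss can collect fees without delivering the object. Odahara (2026) measures this risk by targeted-loss exposure and studies efficient symmetric auctions with independent private values and nonnegative, payment-ordered, rank-local transfers. In that class the silent war of attrition is maximally exposed. The optimal loser fee is unique almost everywhere with three or more bidders, while a continuum of formats is optimal with two. This note proves the full theorem with one sign argument and two applications of Tonelli's theorem. No dual measure, complementary slackness, differential equation, or tail estimate is needed. Cumulative loser fees can never overtake those of the war of attrition, and exposure is a positive combination of cumulative fees. The same comparison shows that, within the class, the war of attrition maximizes targeted-loss payment at every finite threshold as well as in the limit.
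\end{abstract}

\section{Introduction}

A participant in a pay-to-bid auction spends money before learning who wins \citep{Augenblick2016,Hinnosaar2016}. An organizer who enters a high fictitious bid can keep both that money and the object, a concern shared with the literature on credible and shill-proof auctions \citep{AkbarpourLi2020,KomoEtAl2025}. \citet{Odahara2026} asks how large the payment at risk can be. The main result of that paper, its Theorem~3.2, covers efficient symmetric formats in which a loser's fee depends only on her own type and the winner pays at least the runner-up's fee. Among them, the silent war of attrition has the greatest targeted-loss exposure. Why should this particular format be extremal?

This note answers by comparing fee schedules directly. Revenue equivalence gives each type a fixed payment budget. Payment ordering charges the fees of lower types against that budget, and the war of attrition exhausts it at every type. A schedule that has accumulated more fees than the war of attrition up to some type must therefore charge that type less. Since any lead would be shrinking for as long as it existed, no lead can arise. One change in the order of integration then writes exposure in terms of cumulative fees, and the resulting formula gives both the bound and its equality case.

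The original proof has four further components that are not needed here. It uses a logarithmic tail estimate to handle the top type, constructs a dual probability measure with an endpoint atom, obtains uniqueness from complementary slackness and a differential equation, and verifies a separate family of piecewise formats for two bidders. The comparison replaces the second and third. A single implementation lemma replaces the first and fourth. The only auction-theoretic result taken as given is revenue equivalence, which is needed to set up the problem.

The model, the relaxed program, and the theorem are due to \citet{Odahara2026}, whose proof is the only earlier one I know. The cumulative difference used below appears in that paper's uniqueness step, for optimal schedules, and the incentive check follows the standard argument also used in its Appendix~A.1. \citet{KrishnaMorgan1997} derive the equilibrium of the war of attrition. The sign argument is an integral form of the ranking lemma of \citet[Lemma~2]{MilgromWeber1982}, and the passage from cumulative fees to exposure is an explicit case of Hardy's lemma on decreasing weights \citep[Chapter~2, Proposition~3.6]{BennettSharpley1988}. \citet{BaikHwang2022} use related decreasing reweightings to rank auction revenues under ambiguity. Both classical devices are proved below in the form required; the contribution is to show that they suffice.

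\section{Targeted-loss exposure and the payment constraint}

There are $n\ge2$ risk-neutral bidders with quasilinear utility. Their private values are independent, with a common distribution $F$ that has a continuous positive density on $[0,1]$. Write $Y$ for the highest of $n-1$ rival values and $G=F^{n-1}$ for its distribution. A format is a symmetric auction won by the highest report, together with a symmetric equilibrium that is strictly increasing on $[0,1)$. Reports are labeled by the types that make them, and random transfers are replaced by their expectations given the reports.

The class $\RL$ of payment-ordered rank-local formats is defined by three conditions. A loser of type $v$ pays $\ell(v)$, where $\ell$ is nonnegative and nondecreasing. A winner of type $v$ whose highest rival has type $m<v$ pays $W(v,m)\ge\ell(m)$. Type zero has zero expected utility. The schedules $\ell$ and $W$ are measurable, and expected payments are finite. The silent war of attrition, $\WOA$, is the sealed-bid auction in which each loser pays her bid and the winner pays the second-highest bid.

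Fix one rival's report at that of type $r\in(0,1)$. A designated bidder with value below $r$ is then certain to lose. Her expected payment on that event is the targeted-loss payment, and its limit as $r\uparrow1$ is targeted-loss exposure. For $M\in\RL$, these are
\begin{equation}
L_n^{\mathrm{TL}}(M;r)=\int_0^r\ell\dd F,
\qquad
\TLE_n(M)=\int_0^1\ell\dd F.
\label{eq:tle}
\end{equation}

Revenue equivalence states that, in this environment, if the highest type wins and type zero has zero expected utility, then type $v$ pays
\[
p(v)=\int_0^v t\dd G(t)
\]
in expectation \citep{Myerson1981,RileySamuelson1981}. The function $p$ is continuously differentiable and strictly increasing, and $p\le G$. For a measurable $\ell\colon[0,1)\to[0,\infty)$ and $v\in[0,1]$, define the cumulative fee $S_\ell$ and the operator $T$ by
\begin{equation}
S_\ell(v)=\int_0^v\ell\dd G,
\qquad
(T\ell)(v)=\E\bigl[\ell(\min\{v,Y\})\bigr]=(1-G(v))\ell(v)+S_\ell(v),
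\label{eq:T}
\end{equation}
where the term $(1-G(v))\ell(v)$ is omitted at $v=1$. Call such an $\ell$, monotone or not, \emph{feasible} if $T\ell\le p$ on $[0,1]$. The relaxed program maximizes $\int_0^1\ell\dd F$ over feasible schedules.

The loser schedule of every $M\in\RL$ is feasible. Indeed, type $v<1$ pays $\ell(v)$ if $Y>v$ and at least $\ell(Y)$ if $Y<v$, so $(T\ell)(v)\le p(v)$. In particular $S_\ell(v)\le p(v)$, and letting $v\uparrow1$ gives the constraint at one.

\section{The rank-local frontier by comparison}

The first step builds all the formats that the theorem requires. A chosen part $q$ of the interim payment is collected as in a war of attrition, and the remainder is a surcharge on winning.

\begin{lemma}[Implementation]\label{lem:impl}
Let $q$ be continuously differentiable and nondecreasing on $[0,1]$, with $0\le q\le p$, and put
\[
\ell_q(v)=\int_0^v\frac{q'(t)}{1-G(t)}\dd t,\qquad v<1.
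\]
Then $T\ell_q=q$ on $[0,1]$, and $\ell_q$ is the loser schedule of a format $M_q\in\RL$. The format $M_p$ is the silent war of attrition, with equilibrium bid
\[
\beta(v):=\ell_p(v)=\int_0^v\frac{t}{1-G(t)}\dd G(t).
\]
\end{lemma}

\begin{proof}
Since $q(0)=0$ and $\Pr(Y>t)=1-G(t)$, Tonelli's theorem gives, for every $v\in[0,1]$,
\[
(T\ell_q)(v)=\E\int_0^v\mathbf 1\{Y>t\}\frac{q'(t)}{1-G(t)}\dd t=q(v).
\]
In $M_q$, reports lie in $[0,1)$ and the highest wins, with ties broken uniformly. A loser reporting $z$ pays $\ell_q(z)$. A winner reporting $z$ against a highest rival report $m$ pays
\[
W(z,m)=\ell_q(m)+\frac{p(z)-q(z)}{G(z)}\ge\ell_q(m),
\]
with the fraction read as zero at $z=0$. Against truthful rivals, report $z$ costs $(T\ell_q)(z)+p(z)-q(z)=p(z)$ in expectation. Type $v$ thus earns $vG(z)-p(z)=\int_0^z(v-t)\dd G(t)$. This is largest at $z=v$, and type zero earns zero. As $\ell_q$ is nonnegative and nondecreasing, $M_q\in\RL$. When $q=p$, the surcharge vanishes and $\beta$ is an increasing bijection from $[0,1)$ onto $[0,\infty)$. Renaming report $z$ as the bid $\beta(z)$ gives the silent war of attrition.
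\end{proof}

\begin{theorem}[Exposure frontier; \citealp{Odahara2026}]\label{thm:frontier}
Under the assumptions of Section~2, for every $n\ge2$,
\[
\sup_{M\in\RL}\TLE_n(M)
=\max_{\ell\ge0:\,T\ell\le p}\int_0^1\ell\dd F
=\int_0^1\beta\dd F<\infty,
\]
and the silent war of attrition attains this value. If $n>2$, every maximizer of the relaxed program equals $\beta$ $\dd G$-almost everywhere. If $n=2$, the value is attained by a continuum of formats in $\RL$, any two of which have loser schedules that differ on a set of positive measure.
\end{theorem}

\begin{proof}
Let $\ell$ be feasible. By Lemma~\ref{lem:impl}, $T\beta=p$, so $\beta$ is feasible too. Both cumulative fees lie between $0$ and $p\le G$. Hence $D=S_\beta-S_\ell$ is continuous on $[0,1]$, with $D(0)=0$.

\emph{Cumulative fees never overtake.} For $v<1$, the inequality $T\ell\le T\beta$ reads
\[
(1-G(v))\bigl(\beta(v)-\ell(v)\bigr)+D(v)\ge0.
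\]
Thus $\beta>\ell$ wherever $D<0$. If $D(b)<0$ for some $b$, let $a$ be the last zero of $D$ before $b$. Then $D<0$ on $(a,b)$, so $D(b)=\int_a^b(\beta-\ell)\dd G\ge0$, a contradiction. Therefore $D\ge0$.

\emph{Exposure in terms of cumulative fees.} Since $G=F^{n-1}$, on $(0,1]$ we have
\[
(n-1)\dd F=F^{2-n}\dd G,
\qquad
F(t)^{2-n}=1+(n-2)\int_t^1\frac{\dd F(v)}{G(v)}.
\]
Integrate the second identity against $\ell(t)\dd G(t)$ and apply Tonelli's theorem:
\begin{equation}
(n-1)\int_0^1\ell\dd F=S_\ell(1)+(n-2)\int_0^1\frac{S_\ell}{G}\dd F.
\label{eq:average}
\end{equation}
Every term is finite because $S_\ell\le G$. Subtracting this from the same identity for $\beta$ gives
\begin{equation}
(n-1)\int_0^1(\beta-\ell)\dd F=D(1)+(n-2)\int_0^1\frac{D}{G}\dd F\ge0.
\label{eq:gap}
\end{equation}
So $\beta$ solves the relaxed program. Every format in $\RL$ has a feasible loser schedule, and $\WOA\in\RL$ has schedule $\beta$. This proves the stated equalities and attainment.

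\emph{Equality.} If $n>2$ and $\ell$ is optimal, Equation~\eqref{eq:gap} forces the continuous nonnegative function $D$ to vanish identically. Then $S_\ell=S_\beta$, so $\ell=\beta$ $\dd G$-almost everywhere.

If $n=2$, then $F=G$ and $\TLE_2(M_q)=(T\ell_q)(1)=q(1)$. Lemma~\ref{lem:impl} applies to $q(v)=v^sp(v)$ for each $s\ge1$, and each choice gives the optimal value $p(1)$. Because $T\ell_q=q$, different values of $s$ give different continuous schedules, which must differ on an interval.
\end{proof}

The comparison also applies before the imposed report is sent to the top of the support.

\begin{corollary}[Finite thresholds]\label{cor:finite}
For every $n\ge2$, $M\in\RL$, and $r\in(0,1)$,
\[
L_n^{\mathrm{TL}}(M;r)\le L_n^{\mathrm{TL}}(\WOA;r).
\]
Equality holds for all $r$ if and only if the loser schedule of $M$ equals $\beta$ almost everywhere.
\end{corollary}

\begin{proof}
Let $\ell$ be the loser schedule of $M$, and let $D=S_\beta-S_\ell\ge0$ as above. Apply Equation~\eqref{eq:average} to the feasible schedules $\beta\mathbf 1_{[0,r]}$ and $\ell\mathbf 1_{[0,r]}$ and subtract:
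\[
(n-1)\int_0^r(\beta-\ell)\dd F
=D(r)+(n-2)\int_0^1\frac{D(\min\{v,r\})}{G(v)}\dd F(v)\ge0.
\]
The left side vanishes for all $r$ exactly when $\ell=\beta$ almost everywhere.
\end{proof}

\section{Implications}

The ratio $S_\ell(v)/G(v)=\E[\ell(Y)\mid Y<v]$ is the runner-up's expected fee when the winner has type $v$. Within $\RL$, the war of attrition maximizes this fee for all winner types at once. Equation~\eqref{eq:average} says that exposure averages it, with weight $1/(n-1)$ on the top type and the remaining weight spread according to $F$.

This accounts for the role of the bidder count. With two bidders only the top type has weight, so fees can be shifted toward higher types without lowering exposure. With three or more, a shortfall in cumulative fees anywhere lowers it. Corollary~\ref{cor:finite} shows that the two-bidder multiplicity comes from looking only at the limit: every other optimal loser schedule in $\RL$ collects strictly less at some finite threshold.

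These conclusions rest on rank locality, which makes exposure a function of one fee schedule, and on payment ordering, which charges that schedule against the budgets of higher types. No claim is made about formats that lack either property.

\end{document}
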